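\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The State Complexity of Deviation-Proof Protocols and of the Folk Theorem with Public Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish nodes that observe one another only through a noisy public signal can be kept near an efficient operating point if evidence about their actions is accumulated over time. We determine how much memory this takes. A protocol is a finite automaton whose state is common to all nodes and whose transitions may use public randomization. Consider any finite game, any finite public signal structure, and any target payoff that strictly dominates a stage equilibrium. We characterize, up to a polylogarithmic factor, the least number of states with which patient nodes can keep both the distance from the target and the gain from any deviation below $\delta$. This number is given by a one-shot determinant minimization. When it is finite for all $\delta>0$, it grows as $\delta^{-r}$ for a rational $r$. At extreme points of the feasible set, the characterization is tight up to a constant factor. We then find the worst-case memory cost of the folk theorem. With $N$ patient nodes, a full-dimensional feasible set, and pairwise full rank at all pure profiles, every feasible payoff above the pure minmax levels is within $\delta$ of an exact perfect public equilibrium with $O(\delta^{-\lceil N/2\rceil})$ states. On an open set of games this order is necessary, at every discount factor and even for approximate equilibria.
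\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{odes} that share a network resource can often improve their own performance by departing from the prescribed protocol. When their actions are seen only through noisy signals, a protocol that punishes every suspicious observation wastes a fixed fraction of the resource. A protocol that pools observations wastes less, but it has to store them. Robustness to manipulation, efficiency, and memory are therefore in conflict. In this paper, we determine the rate at which memory can be exchanged for the other two.

Phan, Park, and van der Schaar \cite{PPS} identified this trade-off in slotted multiple access. Building on the review strategies of Radner \cite{R85}, \cite{R86}, they construct protocols that are nearly deviation-proof and nearly optimal. They measure complexity by the number of automaton states, and they pose the problem of minimizing the efficiency loss under a bound on that number. They solve this problem numerically within one family of review strategies and against one deviation. They also point out that their framework applies well beyond multiple access. We study the problem for general games with public signals, over all common-state automata and against all deviations.

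The theory of repeated games explains which payoffs can be sustained when memory is free. The recursive method of \cite{APS} leads to the folk theorem of Fudenberg, Levine, and Maskin \cite{FLM}. Later work quantifies the patience that is needed \cite{HT}, \cite{SW}, and \cite{TTP} develops explicit test-based strategies. Less is known about memory. Kalai and Stanford \cite{KS} approximate equilibria by finite automata under perfect monitoring. With imperfect monitoring, bounded recall can destroy strongly symmetric equilibria \cite{CK}, although a folk theorem with bounded recall holds when public randomization is available \cite{HO}. To our knowledge, the growth rate of the necessary number of states has not been determined in this literature.

Sharp memory bounds are known in statistics. Hellman and Cover \cite{HC} found the optimal error of finite-state hypothesis testing, and \cite{BOS} surveys the work that followed. Adversarially generated samples are treated in \cite{MP}. Our problem differs in that one automaton must keep accounts on several nodes at once. The automaton also chooses the actions, which determine both what is observed and how the accounts can be settled.

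We obtain the following results for common-state protocols with public randomization.
\begin{itemize}
\item For every target that strictly dominates a stage equilibrium, we reduce the memory requirement to a finite-dimensional optimization problem. The reduction loses a polylogarithmic factor in general and a constant factor at extreme points. It needs no rank or support condition on the signals.
\item Suppose that the feasible set is full-dimensional and that, at pure profiles, the deviations of any $k\ge2$ nodes have linearly independent effects on the signal. We show that the folk theorem then holds in exact equilibria with $O(\delta^{-\lceil N/k\rceil})$ states, where $\delta$ is the payoff error.
\item We show that the exponent $\lceil N/k\rceil$ cannot be improved for any $N$ and $k$. Under the classical condition $k=2$, the worst-case memory is thus $\lceil N/2\rceil\log_2(1/\delta)+O(1)$ bits.
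\end{itemize}
The main new tool is a lower bound that turns an automaton into a partition of a convex body, with one cell for each state. Incentives force the cells to be thin, so there must be many of them. The partition comes from semi-discrete optimal transport \cite{AHA}.

Section II sets up the model. Section III states the characterization and proves the lower bound, and Section IV constructs matching protocols. Section V treats the folk theorem. Section VI works out two examples, including the random access game of \cite{PPS}, and Section VII concludes.

\section{Repeated Game Framework for Finite-State Protocols}

\subsection{Stage Game}

There are $N\ge2$ nodes. In each slot, node $i$ chooses an action from a finite set $A_i$. An action profile $a$ yields the expected payoff vector $u(a)\in\R^N$ and a public signal $z$, drawn from a finite set $Z$ with probability $q(z|a)$. We extend $u$ and $q$ to mixed profiles $\alpha$ and write $E_\alpha$ for expectation under $q(\cdot|\alpha)$. Signals have \emph{full support} if $q(z|a)>0$ for all $z$ and $a$.

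The feasible set $V$ is the convex hull of the vectors $u(a)$. The designer has a \emph{target} $v\in V$. We say that $v$ \emph{strictly dominates a stage equilibrium} if the stage game has a Nash equilibrium $\alpha^0$ with $u_i(\alpha^0)<v_i$ for all $i$.

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may depend on the game and the target, but not on $\delta$, the discount factor, or the protocol. Their values may change from line to line.

\subsection{Repeated Game}

A \emph{protocol} consists of a finite state set $\Omega$, an initial distribution $\nu_0$, a mixed profile $\alpha_s$ for each state $s$, and transition probabilities $P(s'|s,z)$. States are drawn by public randomization, so every node knows the current state. There is no external clock. This is the automaton representation of a public strategy profile \cite{MS}, and it includes the public-signal protocols of \cite{PPS}.

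A deviating node is not restricted to an automaton. It may use the whole history of states, signals, and its own actions.

For a discount factor $\beta\in(0,1)$, let $U^\beta\in\R^N$ be the normalized discounted payoff of the protocol. Let $G_i^\beta$ be the supremum of the payoffs that node $i$ can obtain while the others comply. We use $\beta=1$ for the limit of means criterion, taking $\liminf$ if necessary. A deviating node faces a finite Markov decision problem. Hence $U^\beta\to U^1$ and $G^\beta\to G^1$ as $\beta\to1$ \cite{Bl}.

A protocol is a \emph{perfect public equilibrium} (PPE) at $\beta<1$ if no node can gain by deviating, whatever the starting state.

\subsection{State Complexity}

\begin{definition}
A protocol \emph{$\delta$-implements} $v$ at $\beta$ if
\[
|U^\beta-v|\le\delta \quad\text{and}\quad G_i^\beta\le U_i^\beta+\delta\ \text{ for all } i.
\]
The \emph{state complexity} $S(\delta)$ is the least number of states of a protocol that $\delta$-implements $v$ at some $\beta\in(0,1]$. It is $\infty$ if there is no such protocol.
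\end{definition}

For an efficient target, the two conditions correspond to $\delta$-Pareto optimality and $\delta$-Nash equilibrium in \cite{PPS}. A lower bound on $S(\delta)$ applies at every discount factor, and in particular to exact equilibria. Table~\ref{tab} lists our results.

\begin{table*}
\caption{Main Results (Common State, Public Randomization)}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Result & Assumptions & Equilibrium & Number of states\\
\hline\hline
Theorem 1 & Attainable target that strictly dominates a stage equilibrium & $\delta$-Nash & $\delta^{-r}$ up to a polylogarithmic factor\\
Theorem 1 & The same, with the target an extreme point of $V$ & $\delta$-Nash & $\Theta(\delta^{-r})$\\
Theorem 2 & $k$-wise full rank, $k\ge2$, $V$ full-dimensional, $v_i>\underline v_i$ for all $i$ & Exact PPE & $O(\delta^{-\lceil N/k\rceil})$\\
Theorem 3 & An open set of games with $k$-wise full rank, efficient target & $\delta$-Nash or PPE & At least $c\,\delta^{-\lceil N/k\rceil}$\\
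\hline
\end{tabular}
\end{table*}

\section{Characterization of the State Complexity}

\subsection{Description of One-Shot Schemes}

A \emph{score} for a profile $\alpha$ is a map $w:Z\to\R^N$ with $E_\alpha w=0$. It can be viewed as a credit given to each node after the signal. Its \emph{regret} is
\[
\rho(\alpha,w)=\max_{i,\,a_i}\big[u_i(a_i,\alpha_{-i})+E_{(a_i,\alpha_{-i})}w_i-u_i(\alpha)\big]\ge0 .
\]
The score \emph{enforces} $\alpha$ if its regret is zero. We measure its fluctuations by the matrix
\[
M(\alpha,w)=\sum_{z}q(z|\alpha)^2\,w(z)w(z)^{\top}.
\]
The probabilities are squared because the relevant quantity is the mean absolute fluctuation. Indeed, for all $x\in\R^N$,
\begin{equation}\label{eq:l1}
x^{\top}Mx\le\big(E_\alpha|x\cdot w|\big)^2\le|Z|\,x^{\top}Mx .
\end{equation}

Let $J=N^2+N+3$.

\begin{definition}
A \emph{$\delta$-scheme} is a list of at most $J$ entries $(\pi_j,\alpha_j,w_j)$. The weights $\pi_j$ are positive and sum to one, $w_j$ is a score for $\alpha_j$, and, with $\bar u=\sum_j\pi_ju(\alpha_j)$,
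\[
|\bar u-v|\le\delta,\qquad \sum_j\pi_j\,\rho(\alpha_j,w_j)\le\delta .
\]
Put $d_j=u(\alpha_j)-\bar u$, $M_j=M(\alpha_j,w_j)$, and
\[
\Delta=\delta^2I+\sum_j\pi_j^2\,d_jd_j^{\top}.
\]
The \emph{size} of the scheme is
\begin{equation}\label{eq:size}
\max_j\ \det\big(I+\pi_j^2\Delta^{-1}M_j\big)^{1/2}.
\end{equation}
Let $K(\delta)\in[1,\infty]$ be the infimum of the sizes of all $\delta$-schemes, and $K_1(\delta)$ the infimum over those with one entry.
\end{definition}

The matrix $\Delta$ describes the credits that can be settled per slot. An amount of order $\delta$ can be written off in any direction. Credits along $d_j$ can be paid by changing the time spent on $\alpha_j$. The size measures, by volume, how far the fluctuations of the scores exceed this capacity.

We use two elementary facts. For positive semidefinite $M$, the quantity $\det(I+\Delta^{-1}M)$ is non-increasing in $\Delta$ in the semidefinite order $\preceq$. It grows by a factor of at most $t^N$ when $\Delta$ is divided by $t\ge1$. In particular, $K$ and $K_1$ are non-increasing.

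\begin{lemma}\label{lem:ext}
If $v$ is an extreme point of $V$, then $K_1(C\delta)\le K(\delta)\le K_1(\delta)$.
\end{lemma}

\begin{IEEEproof}
The second inequality is immediate. Since $v$ is a vertex of a polytope, there is a vector $\lambda$ such that
\begin{equation}\label{eq:vertex}
|y-v|\le\lambda\cdot(v-y)\quad\text{for all }y\in V.
\end{equation}
Every $\delta$-scheme therefore has $\sum_j\pi_j|u(\alpha_j)-v|\le|\lambda|\delta$, which gives $\Delta\preceq C\delta^2I$. Choose $j$ with $\pi_j\ge1/J$. For a large constant $C'$, the single entry $(1,\alpha_j,w_j)$ is a $C'\delta$-scheme and $\Delta/\pi_j^2\preceq(C'\delta)^2I$. Its size is thus at most \eqref{eq:size}.
\end{IEEEproof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Suppose that $v$ strictly dominates a stage equilibrium. If $K(\delta)=\infty$ for some $\delta>0$, then $S(\delta)=\infty$ for all small $\delta$. Otherwise, there is a rational $r\ge0$ with $K(\delta)=\Theta(\delta^{-r})$, and for all small $\delta$,
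\[
c\,K(\delta)\le S(\delta)\le C\,K(\delta)\log^J(1/\delta).
\]
If in addition $v$ is an extreme point of $V$, then
\begin{equation}\label{eq:extreme}
\log S(\delta)=\inf_{\alpha,w}\ \tfrac12\log\det\Big(I+\frac{M(\alpha,w)}{\delta^2}\Big)+O(1),
\end{equation}
where the infimum is over profiles and scores with $|u(\alpha)-v|\le\delta$ and $\rho(\alpha,w)\le\delta$. Each protocol attaining the upper bounds $\delta$-implements $v$ at all $\beta$ close enough to $1$, including $\beta=1$.
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:lower} below gives $K(2N\delta)\le CS(\delta)$, which settles the infinite case.

Suppose that $K$ is finite everywhere. The constraints on a scheme and its size are semialgebraic, so $K$ is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic at $0$ to a positive multiple of a rational power \cite{BCR}. (This device is familiar from stochastic games \cite{BK}.) Since $K\ge1$, we get $K(\delta)=\Theta(\delta^{-r})$ with $r\ge0$. Rescaling $\delta$ by a constant therefore changes $K$ by at most a constant factor.

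The bounds now follow from Propositions~\ref{prop:lower} and~\ref{prop:upper}. For \eqref{eq:extreme}, use Lemma~\ref{lem:ext} and the one-entry case of Proposition~\ref{prop:upper}.
\end{IEEEproof}

We call the target \emph{attainable} in the finite case, and we call $r$ its \emph{memory exponent}. Theorem~\ref{thm:main} replaces a search over automata of unbounded size by a problem whose dimension depends only on the stage game. The sharper formula \eqref{eq:extreme} covers targets that uniquely maximize a weighted sum of payoffs.

\subsection{Analysis of Arbitrary Protocols}

The lower bound uses the following known fact \cite{AHA}, whose short proof we include.

\begin{lemma}\label{lem:ot}
Let $X\subset\R^N$ be a convex body and let $y_1,\dots,y_m\in\R^N$ be distinct. There are numbers $\varphi_1,\dots,\varphi_m$ such that each cell
\[
X_l=\{x\in X:\ x\cdot y_l-\varphi_l\ge x\cdot y_{l'}-\varphi_{l'}\text{ for all }l'\}
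\]
has volume $\vol(X)/m$.
\end{lemma}

\begin{IEEEproof}
Let $x$ be uniform on $X$, and put
\[
F(\varphi)=E\max_l(x\cdot y_l-\varphi_l)+\frac1m\sum_l\varphi_l .
\]
This function is unchanged by a common shift of the $\varphi_l$. Up to an additive constant, it is at least $\frac1m\sum_l\varphi_l-\min_l\varphi_l$. Hence it attains its minimum. Ties have probability zero, so $F$ is differentiable, with $\partial F/\partial\varphi_l=1/m-\vol(X_l)/\vol(X)$. These derivatives vanish at a minimizer.
\end{IEEEproof}

We also need Auerbach's observation. A convex body that is symmetric about the origin contains $N$ vectors such that each of its points is a linear combination of them with coefficients in $[-1,1]$. It suffices to choose vectors that maximize the absolute determinant and to apply Cramer's rule. We call them an \emph{Auerbach basis}.

The next result makes no assumption on the game or the target.

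\begin{proposition}\label{prop:lower}
Suppose that a protocol with $S$ states $\delta$-implements $v$ at some $\beta\in(0,1]$. Then there is a $2N\delta$-scheme of size at most $C_NS$ that uses only profiles of the protocol. The constant $C_N$ depends only on $N$.
\end{proposition}

\begin{IEEEproof}
A protocol that $\delta$-implements $v$ at $\beta=1$ also $2\delta$-implements it at some $\beta<1$. It thus suffices to assume $\beta<1$ and to produce an $N\delta$-scheme. Write $U=U^\beta$, $G=G^\beta$, and $E_s=E_{\alpha_s}$.

\emph{Step 1: Scores.} Let $\tilde P(s'|s,z)=\beta P(s'|s,z)+(1-\beta)\nu_0(s')$. The normalized discounted occupation measure $\pi$ of the protocol is stationary for $\tilde P$ under compliance, and $\sum_s\pi_su(\alpha_s)=U$.

Let $G_i(s)$ be the best payoff of node $i$ starting from $s$, so that $G_i=\sum_s\nu_0(s)G_i(s)$. Put $h_i(s)=G_i(s)/(1-\beta)$ and
\[
W_s(z)=\sum_{s'}\tilde P(s'|s,z)\big(h(s')-h(s)\big).
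\]
The Bellman inequality, divided by $1-\beta$, reads
\begin{equation}\label{eq:bell}
u_i(a_i,\alpha_{s,-i})+E_{(a_i,\alpha_{s,-i})}W_{s,i}\le G_i
\end{equation}
for all $s$, $i$, and $a_i$. Define
\begin{gather*}
w_s=W_s-E_sW_s,\qquad d_s=u(\alpha_s)-U,\\
\varepsilon_s=G-u(\alpha_s)-E_sW_s .
\end{gather*}
By \eqref{eq:bell}, the vector $\varepsilon_s$ is nonnegative and $\rho_s:=\rho(\alpha_s,w_s)\le\sum_i\varepsilon_{s,i}$. Stationarity gives $\sum_s\pi_sE_sW_s=0$. Hence $\sum_s\pi_s\varepsilon_s=G-U$, whose coordinates lie in $[0,\delta]$. Since $E_sW_s+d_s=G-U-\varepsilon_s$, we obtain
\begin{equation}\label{eq:small}
\sum_s\pi_s\rho_s\le N\delta,\qquad \sum_s\pi_s|E_sW_s+d_s|\le2N\delta .
\end{equation}

\emph{Step 2: Thin cells.} Let $X$ be the unit ball of the norm
\[
\|x\|=\delta|x|+\sum_s\pi_s|x\cdot d_s| .
\]
If $x_1,\dots,x_N$ is an Auerbach basis of $X$, then
\[
\sum_s\pi_s\max_{x\in X}|x\cdot d_s|\le\sum_n\sum_s\pi_s|x_n\cdot d_s|\le N .
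\]
Also $|x|\le1/\delta$ on $X$. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:drift}
\sum_s\pi_s\max_{x\in X}|x\cdot E_sW_s|\le3N .
\end{equation}

Apply Lemma~\ref{lem:ot} to $X$ and the distinct values of $h$. Each state $s$ receives a number $\varphi(s)$ and a cell $X_s$ of volume at least $\vol(X)/S$. For $x\in X_s$ and any $s'$,
\[
\varphi(s')-\varphi(s)\ge x\cdot\big(h(s')-h(s)\big).
\]
Given $s$ and $z$, the expected increment of $\varphi$ under $\tilde P$ is therefore at least $\max_{x\in X_s}x\cdot W_s(z)$. The stationary mean of this increment is zero. By \eqref{eq:drift},
\[
\sum_s\pi_s\,E_s\max_{x\in X_s}x\cdot w_s\le3N .
\]
Since $w_s$ has mean zero, $E_s\max\{x\cdot w_s,x'\cdot w_s\}=\frac12E_s|(x-x')\cdot w_s|$. The \emph{widths} $D_s=\max_{x,x'\in X_s}E_s|(x-x')\cdot w_s|$ thus satisfy
\begin{equation}\label{eq:thin}
\sum_s\pi_sD_s\le6N .
\end{equation}

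\emph{Step 3: Reduction to $J$ states.} The norm $\|\cdot\|$ is the support function of the symmetric convex body
\[
\Big\{\delta b+\sum_s\pi_s\theta_sd_s:\ |b|\le1,\ |\theta_s|\le1\Big\}.
\]
Let $g_n=\delta b_n+\sum_s\pi_s\theta_{ns}d_s$, for $n=1,\dots,N$, be an Auerbach basis of this body. Then $\max_n|g_n\cdot x|\le\|x\|\le\sum_n|g_n\cdot x|$. The matrix $\Delta_0=\sum_ng_ng_n^{\top}$ therefore satisfies
\begin{equation}\label{eq:D0}
\|x\|^2/N\le x^{\top}\Delta_0x\le N\|x\|^2 .
\end{equation}

Consider the vectors
\[
\big(u(\alpha_s),\,\rho_s,\,D_s,\,\theta_{1s}d_s,\dots,\theta_{Ns}d_s\big)\in\R^{J-1}.
\]
By Carath\'eodory's theorem, their mean under $\pi$ is also their mean under a distribution $\pi'$ supported on at most $J$ states. By \eqref{eq:small}, the entries $(\pi'_j,\alpha_j,w_j)$ on this support form an $N\delta$-scheme with $\bar u=U$. Let $\Delta$ be its matrix. Since $g_n=\delta b_n+\sum_j\pi'_j\theta_{nj}d_j$, the Cauchy--Schwarz inequality gives $(g_n\cdot x)^2\le(J+1)x^{\top}\Delta x$. Hence
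\begin{equation}\label{eq:cmp}
\Delta_0\preceq N(J+1)\Delta .
\end{equation}

\emph{Step 4: Volumes.} Fix $j$ in the support of $\pi'$. By \eqref{eq:thin} and the choice of $\pi'$, we have $\pi'_jD_j\le6N$. By \eqref{eq:l1} and \eqref{eq:D0}, any difference $y$ of two points of $X_j$ satisfies
\[
y^{\top}(\Delta_0+\pi_j'^2M_j)y\le4N+36N^2\le40N^2 .
\]
So $X_j$ lies in a translate of this ellipsoid. On the other hand, $X$ contains the ellipsoid $\{x^{\top}\Delta_0x\le1/N\}$. It follows that
\[
\frac1S\le\frac{\vol(X_j)}{\vol(X)}\le\frac{(40N^3)^{N/2}}{\det(I+\pi_j'^2\Delta_0^{-1}M_j)^{1/2}} .
\]
By \eqref{eq:cmp}, replacing $\Delta_0$ by $\Delta$ multiplies the determinant by at most $(N(J+1))^N$. This bounds the size by $C_NS$.
\end{IEEEproof}

\section{Protocols Based on Counters and a Ledger}

In this section, $v$ strictly dominates a stage equilibrium $\alpha^0$. Put $\gamma=\frac12\min_i(v_i-u_i(\alpha^0))$, and fix a $\delta$-scheme with $\delta\le\min\{\gamma,1/2\}$. To simplify notation, $J$ here denotes the actual number of its entries.

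\subsection{Description of the Protocol}

The protocol has three parts. \emph{Counters} accumulate the score, so that most of its fluctuations cancel. What spills over is posted to a \emph{ledger}, which settles it by adjusting the time spent on each profile. What cannot be settled is covered by \emph{punishment}. As in \cite{HC}, rare random transitions let a few states represent large quantities. Unlike a review strategy, the protocol does not count slots.

\subsubsection{Coordinates}
For each entry $j$, let $o_{j1},\dots,o_{jN}$ be orthonormal eigenvectors of $\Delta^{-1/2}M_j\Delta^{-1/2}$, with eigenvalues $\mu_{jn}^2$, where $\mu_{jn}\ge0$. Put
\[
e_{jn}=\Delta^{1/2}o_{jn},\qquad \xi_{jn}(z)=o_{jn}\cdot\Delta^{-1/2}w_j(z).
\]
Then $w_j=\sum_n\xi_{jn}e_{jn}$ and $E_{\alpha_j}\xi_{jn}=0$. By \eqref{eq:l1}, $E_{\alpha_j}|\xi_{jn}|\le|Z|^{1/2}\mu_{jn}$.

We have $\Delta=AA^{\top}$ for the matrix $A=[\delta I,\pi_1d_1,\dots,\pi_Jd_J]$. The vector $e_{jn}$ is the image under $A$ of the unit vector $A^{\top}\Delta^{-1/2}o_{jn}$. Hence
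\begin{equation}\label{eq:settle}
e_{jn}=\delta b_{jn}+\sum_lt_{jnl}\,\pi_ld_l,\qquad|b_{jn}|\le1,\ |t_{jnl}|\le1 .
\end{equation}

\subsubsection{States}
A ledger value is a vector $m\in\mathbb Z^J$, taken modulo a common shift of its coordinates, such that
\[
\Phi(m):=\sum_l\big(m_l-\min_{l'}m_{l'}\big)\le L:=J+\lceil\log_2(1/\delta)\rceil .
\]
The \emph{active entry} is the smallest $j$ that maximizes $m_j$. Put $\kappa=2^{-J-2}$ and
\[
\ell_{jn}=1+\big\lfloor (NJ/\kappa)\,\pi_jE_{\alpha_j}|\xi_{jn}|\big\rfloor .
\]
A state is a pair $(m,x)$, where $x$ consists of counters $x_n\in\{1,\dots,\ell_{jn}\}$ for the active entry $j$. Note that
\begin{equation}\label{eq:count}
\prod_n\ell_{jn}\le C\prod_n(1+\pi_j^2\mu_{jn}^2)^{1/2}.
\end{equation}
The last product is at most the size of the scheme. There are at most $(L+1)^J$ ledger values, and only one if $J=1$.

\subsubsection{Transitions}
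Fix $H>2\max_{j,z}\sum_n|\xi_{jn}(z)|$. Let $T$ exceed $HJ$ and every $2/\pi_j$. We will increase $T$ below. When entry $j$ is active, the nodes play $\alpha_j$. After signal $z$, at most one of the following events occurs.
\begin{itemize}
\item With probability $1/(\pi_jT)$, there is a \emph{timeout}, and $m_j$ decreases by one.
\item For each $n$, with probability $|\xi_{jn}(z)|/H$, counter $n$ attempts a step $\sgn\xi_{jn}(z)$. If the step would leave its range, the counter stays where it is and we speak of an \emph{overflow}.
\end{itemize}
An overflow of counter $n$ produces at most one \emph{carry}. For each $l$, with probability $H|t_{jnl}|/T$, the carry adds $\sgn(\xi_{jn}(z)t_{jnl})$ to $m_l$. This addition is \emph{cancelled} if it would make $\Phi(m)>L$.

A timeout or a carry, cancelled or not, ends the current \emph{segment}. The counters of the newly active entry are then drawn uniformly. A timeout lowers $\Phi$ by one if $\Phi>0$, and sets it to $J-1$ otherwise. It therefore always yields a valid ledger value.

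We call this the \emph{basic automaton}. Punishment states are added in Proposition~\ref{prop:upper}.

\subsection{Analytical Results}

Assign to a state with active entry $j$ the balance
\[
h(m,x)=T\sum_lm_l\pi_ld_l+H\sum_nx_ne_{jn}\in\R^N .
\]
This is well defined because $\sum_l\pi_ld_l=0$. Let $W_s(z)$ be the expected increment of $h$ given the state $s$ and the signal $z$. The intended increment is $w_j(z)-d_j$. Define the \emph{deficit}
\[
b(s,z)=\rho(\alpha_j,w_j)+\big|W_s(z)-w_j(z)+d_j\big| .
\]

\begin{lemma}\label{lem:def}
For $T$ large enough, the basic automaton has a stationary distribution $\nu$ under compliance for which the mean deficit is at most $C\delta$.
\end{lemma}

\begin{IEEEproof}
We first list the sources of deficit. Timeouts contribute $-d_j$ to $W_s(z)$ through the ledger. A completed counter step changes $h$ by $\pm He_{jn}$. If every attempted step were completed, the steps would contribute exactly $w_j(z)$. By \eqref{eq:settle}, the carry after an overflow reproduces $\pm He_{jn}$ in expectation, up to an error $H\delta$, if it is not cancelled. Hence $|W_s(z)-w_j(z)+d_j|$ is at most the conditional expectation of the following charges:
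\begin{itemize}
\item $H\delta$ for an overflow;
\item $T\diam V$ for a cancelled carry;
\item a number $R$, independent of $T$, for redrawing the counters at the end of a segment.
\end{itemize}

Next consider a segment with active entry $j$. Since $\xi_{jn}$ has mean zero, upward and downward attempts of counter $n$ each have probability $E_{\alpha_j}|\xi_{jn}|/(2H)$. The substochastic matrix of counter transitions within the segment is thus symmetric, with row sums at most $1-1/(\pi_jT)$. The counters start uniformly, so each counter vector is visited at most $\pi_jT/\prod_n\ell_{jn}$ times in expectation. The expected number of overflows in the segment is therefore at most
\begin{equation}\label{eq:over}
\pi_jT\sum_n\frac{E_{\alpha_j}|\xi_{jn}|}{\ell_{jn}H}\le\frac{\kappa T}{JH}.
\end{equation}
An overflow produces a carry with probability at most $JH/T$. So the segment ends in a carry with probability at most $\kappa$.

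The ledger values at the beginnings of segments form a finite Markov chain. Start one segment from a stationary distribution of this chain. The normalized expected numbers of visits during that segment form a stationary distribution $\nu$ of the automaton. The mean deficit under $\nu$ equals the expected total deficit of the segment divided by its expected length.

A carry raises $\Phi$ by at most $J$. The next ledger value $m'$ thus satisfies
\[
E\big[2^{\Phi(m')}\,\big|\,m\big]\le\big(\tfrac12+\kappa2^J\big)2^{\Phi(m)}+2^J .
\]
Since $\kappa2^J=1/4$, stationarity gives $E\,2^{\Phi}\le2^{J+2}$. A cancellation requires $\Phi>L-J$. By Markov's inequality, it has probability at most $2^{J+2}\delta$.

Let $f_l$ be the probability that the segment ends in a timeout of entry $l$. Then $\sum_lf_l\ge1-\kappa$. The expected change of $m_l-m_{l'}$ is zero, so $|f_l-f_{l'}|\le\kappa$. Hence
\[
f_l\ge(1-\kappa)/J-\kappa\ge1/(2J)\quad\text{for all }l.
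\]
The expected number of slots in which entry $l$ is active is $f_l\pi_lT$. The expected length of the segment is therefore at least $T/(2J)$, and its expected total regret is at most $T\delta$.

Adding the three charges and using \eqref{eq:over}, the expected total deficit is at most $CT\delta+R$. Taking $T\ge R/\delta$ proves the lemma.
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
Suppose that $v$ strictly dominates a stage equilibrium $\alpha^0$. For small $\delta$, a $\delta$-scheme of size $K$ yields a protocol with at most $CK\log^J(1/\delta)$ states that $C\delta$-implements $v$ at all $\beta$ close enough to $1$, including $\beta=1$. If the scheme has one entry, $CK$ states suffice. The protocol uses only $\alpha^0$ and the profiles of the scheme.
\end{proposition}

\begin{IEEEproof}
Choose $B$ larger than $\gamma$ and all values $b(s,z)$. Give each state $s$ of the basic automaton a punishment copy $\bar s$, with $h_i(\bar s)=h_i(s)-B$ for all $i$. When the basic automaton would move from $s$ to $s'$ after signal $z$, move instead to $\bar s'$ with probability $b(s,z)/B$. In $\bar s$, the nodes play $\alpha^0$. The state then moves to $s$ with probability $\gamma/B$ and otherwise stays at $\bar s$. The bound on the number of states follows from \eqref{eq:count}.

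In a basic state with active entry $j$, the expected increment of $h_i$ given $z$ is now
\[
W_{s,i}(z)-b(s,z)\le w_{j,i}(z)+\bar u_i-u_i(\alpha_j)-\rho(\alpha_j,w_j).
\]
By the definition of regret, the payoff of node $i$ plus the expected increment of $h_i$ is at most $\bar u_i$, whichever action it takes. The same holds in a punishment state, since there the sum is at most $u_i(\alpha^0)+\gamma\le\bar u_i$. Summing over slots gives, for every $\beta\in(0,1]$,
\begin{equation}\label{eq:cap}
G_i^\beta\le\bar u_i+(1-\beta)(\max h_i-\min h_i).
\end{equation}

Let $\nu$ be as in Lemma~\ref{lem:def}, and let $\eta\le C\delta$ be its mean deficit. Under $\nu$, both $W_s(z)$ and the scores have mean zero. Hence the mean payoff under $\nu$ is within $\eta$ of $\bar u$. Give each basic state $s$ the weight $\nu(s)$, and each copy $\bar s'$ the weight
\[
\frac1\gamma\sum_{s,z}\nu(s)\,q(z|\alpha_s)\,P(s'|s,z)\,b(s,z),
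\]
where $P$ is the transition rule of the basic automaton. These weights are invariant for the enlarged automaton, and the copies have total weight $\eta/\gamma$.

Use the normalized weights as the initial distribution. Then $|U^\beta-\bar u|\le C\delta$ for every $\beta$. Together with \eqref{eq:cap} and $|\bar u-v|\le\delta$, this proves the claim.
\end{IEEEproof}

\section{State Complexity of the Folk Theorem}

\subsection{Rank Conditions}

\begin{definition}
Let $1\le k\le N$. The game has \emph{$k$-wise full rank} if, for every pure profile $a$ and every set of at most $k$ nodes, the vectors
\[
q(\cdot|a_i',a_{-i})-q(\cdot|a),
\]
with $i$ in the set and $a_i'\ne a_i$, are linearly independent.
\end{definition}

The cases $k=1$ and $k=2$ are the individual and pairwise full rank conditions of \cite{FLM}, imposed at all pure profiles. The case $k=N$ holds for generic $q$ when $|Z|>\sum_i(|A_i|-1)$.

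Under $k$-wise full rank, fix a pure profile $a$ and a group of at most $k$ nodes. For any numbers $t(i,a_i')$ indexed by their deviations, there is a function $f:Z\to\R$ with
\begin{equation}\label{eq:solve}
E_af=0,\quad E_{(a_i',a_{-i})}f=t(i,a_i'),\quad|f|\le C\max|t| .
\end{equation}
With $t(i,a_i')=u_i(a)-u_i(a_i',a_{-i})$, this single function makes every member of the group indifferent among its actions.

\begin{corollary}\label{cor:rank}
Suppose that the game has $k$-wise full rank and that $v$ strictly dominates a stage equilibrium. If $v$ lies in the relative interior of a face of $V$ of dimension $D$, then $v$ is attainable and
\[
r\le\min\{\lceil N/k\rceil,\ N-D\}.
\]
\end{corollary}

\begin{IEEEproof}
Choose $D+1$ affinely independent vertices of the face and give them small positive weights. By Carath\'eodory's theorem, at most $D+1$ further vertices complete a lottery over pure profiles with mean $v$. Split the nodes into $\lceil N/k\rceil$ groups, and enforce each profile with one function per group. This is a $\delta$-scheme for every $\delta$.

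Each $M_j$ is fixed and has rank at most $\lceil N/k\rceil$. All eigenvalues of $\Delta$ are at least $\delta^2$, and $D$ of them are bounded below by a constant. Both bounds follow from \eqref{eq:size}.
\end{IEEEproof}

Under these assumptions, interior targets need only polylogarithmically many states. Polynomial growth can occur only on the boundary of $V$, which is where efficient targets lie.

\subsection{Exact Equilibria}

We now show that $\delta^{-\lceil N/k\rceil}$ states suffice even when no gain from deviation is tolerated, and for a larger set of targets. Let $\underline v_i$ be the infimum of $u_i(\alpha)$ over the enforceable profiles $\alpha$ at which node $i$ plays a stage best response. Under individual full rank, $\underline v_i$ is at most the pure minmax payoff. It equals the mixed minmax payoff whenever a minmax profile is enforceable.

\begin{theorem}\label{thm:folk}
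Let $2\le k\le N$. Suppose that the game has $k$-wise full rank, that $V$ has nonempty interior, and that $v\in V$ satisfies $v_i>\underline v_i$ for all $i$. For every small $\delta$, there is $\beta_\delta<1$ such that, at every $\beta\in(\beta_\delta,1)$, some PPE with at most $C\delta^{-\lceil N/k\rceil}$ states has payoff within $\delta$ of $v$.
\end{theorem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

In \cite{FLM}, continuation payoffs move along the tangent hyperplanes of a smooth convex set. Resolving the normal directions of such a set to accuracy $\delta$ takes order $\delta^{-(N-1)}$ points. We keep the tangent construction but let groups of nodes share one account. Each part of the boundary then has to be resolved finely in only $\lceil N/k\rceil$ directions.

\subsection{Optimality of the Exponent}

\begin{proposition}\label{prop:rank}
Suppose that signals have full support and that $v$ is an extreme point of $V$ attained at a unique pure profile $a^*$. For each node $i$ that has a strictly profitable deviation from $a^*$, let $\Gamma_i$ be the cone of functions $f:Z\to\R$ such that $E_{a^*}f=0$ and $E_{(a_i,a^*_{-i})}f\le0$ for all such deviations $a_i$. Suppose that every choice of nonzero $f_i\in\Gamma_i$, one for each of these nodes, spans a space of dimension at least $d\ge1$. Then $S(\delta)\ge c\,\delta^{-d}$ for small $\delta$.
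\end{proposition}

\begin{IEEEproof}
View a score as an $N\times|Z|$ matrix. We claim that, for small $\delta$, its $d$-th singular value is bounded away from zero over all one-entry $\delta$-schemes. By full support, the claim gives $K_1(\delta)\ge c\,\delta^{-d}$. Lemma~\ref{lem:ext} and Proposition~\ref{prop:lower} then give the result.

If the claim fails, there are one-entry $\delta_n$-schemes $(\alpha^n,w^n)$, with $\delta_n\to0$, whose $d$-th singular values tend to zero. By \eqref{eq:vertex}, $\alpha^n\to a^*$. For each profitable deviation $a_i$ and large $n$, the regret constraint gives $E_{(a_i,\alpha^n_{-i})}w_i^n\le-c$. Hence $|w_i^n|\ge c$, and along a subsequence $w_i^n/|w_i^n|$ converges to a unit vector $f_i\in\Gamma_i$.

Deleting the other rows and normalizing these ones multiplies the $d$-th singular value by at most a constant. The $f_i$ therefore span fewer than $d$ dimensions, a contradiction.
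\end{IEEEproof}

The hypothesis holds with $d=1$ whenever $a^*$ is not a stage equilibrium. For such targets, Theorem~\ref{thm:folk} is therefore tight in every full-support game to which it applies with $k=N$. This includes two-node games with pairwise full rank. For smaller $k$, we have the following result.

\begin{theorem}\label{thm:tight}
For every $N\ge2$ and $1\le k\le N$, there are action and signal sets and a nonempty open set of games $(u,q)$ with the following properties. Signals have full support and $k$-wise full rank, and $V$ has nonempty interior. The sum of payoffs has a unique maximizer $v$, which strictly dominates a stage equilibrium. For this target,
\[
S(\delta)=\Theta\big(\delta^{-\lceil N/k\rceil}\big).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

A stage equilibrium is enforced by the zero score, so these targets satisfy $v_i>\underline v_i$. For $k\ge2$, Theorem~\ref{thm:folk} thus applies, and its exponent is optimal. In these games, tolerating a gain of $\delta$ from deviation saves only a constant factor in the number of states.

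\section{Examples}

\subsection{Slotted Random Access}

In the game of \cite{PPS}, each node transmits or waits, and it earns $1$ if it is the only transmitter. With ternary feedback, the public signal reports an idle slot, a success, or a collision. A protocol is \emph{symmetric} if all nodes use the same transmission probability in each state. This is the class considered in \cite{PPS} for public signals. The restriction matters, because labeled nodes could simply take turns.

The best symmetric payoff is $u^{\rm PO}=p(1-p)^{N-1}$ with $p=1/N$. The review strategy in \cite[Theorem 4]{PPS} uses a review length that grows faster than $\delta^{-2}$, and the state space used there is quadratic in that length.

\begin{corollary}
With ternary feedback and public randomization, the least number of states of a symmetric protocol that $\delta$-implements $v=(u^{\rm PO},\dots,u^{\rm PO})$ is $\Theta(1/\delta)$.
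\end{corollary}

\begin{IEEEproof}
Let $p=1/N$, and give every node the score $\mathbf 1\{z=\text{idle}\}-(1-p)^N$. Payoff plus expected score equals $u^{\rm PO}$ for both actions. This is a one-entry scheme with zero regret and rank one, so its size is $O(1/\delta)$. Proposition~\ref{prop:upper}, with all nodes transmitting in $\alpha^0$, gives a symmetric protocol.

Conversely, apply Proposition~\ref{prop:lower} to a symmetric protocol with $S$ states. Payoffs of symmetric profiles satisfy \eqref{eq:vertex} with $\lambda=(1,\dots,1)$. The proof of Lemma~\ref{lem:ext} thus gives a one-entry $C\delta$-scheme of size at most $CS$ with a symmetric profile. Its transmission probability tends to $1/N$ as $\delta\to0$. All signal probabilities and the gain from transmitting are then bounded below. Hence $|w|\ge c$, and the size is at least $c/\delta$.
\end{IEEEproof}

\subsection{Costly Monitoring}

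The exponent is not determined by rank alone. Let there be two nodes with actions in $\{0,1\}$. Action $a_1=1$ means that node 1 cheats, and $a_2=1$ means that node 2 probes the channel, which disturbs node 1. Take $u_1=a_1-2a_2$ and $u_2=-2a_1$. The signal $z\in\{0,1\}$ equals $1$ with probability $\frac12+\frac14a_1a_2$. The target $v=(0,0)$ is an extreme point and strictly dominates the stage equilibrium $(1,1)$.

In a one-entry $\delta$-scheme, cheating and probing both have probability $O(\delta)$. A deviation to cheating then gains $1-O(\delta)$ and shifts the signal distribution by $O(\delta)$. Hence $|w_1|\ge c/\delta$, and the size is at least $c\,\delta^{-2}$.

This order is attained when node 1 does not cheat, node 2 probes with probability $\delta/2$, $w_1(z)=4(1-2z)/\delta$, and $w_2=0$. By Theorem~\ref{thm:main}, $S(\delta)=\Theta(\delta^{-2})$, although only one node needs incentives.

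\section{Conclusion}

We have characterized the number of states needed to sustain a target that strictly dominates a stage equilibrium when signals are public. The answer is a one-shot determinant minimization, accurate to a polylogarithmic factor in general and to a constant factor at extreme points. Under pairwise full rank at pure profiles and full dimensionality, the folk theorem costs $\Theta(\delta^{-\lceil N/2\rceil})$ states in the worst case.

All our bounds concern protocols with a common state, and the upper bounds use public randomization. Protocols with private states are not covered. We have not determined the exponent of exact equilibria in every individual game, the correct logarithmic factor at non-extreme targets, or whether non-integer exponents occur.

\appendices

\section{Proof of Theorem \ref{thm:folk}}

Put $d=\lceil N/k\rceil$, and let $\mathbf e_i$ be the $i$-th coordinate vector. A unit vector $\lambda$ is a \emph{normal} of a polytope at a point if that point maximizes the inner product with $\lambda$ over the polytope. We construct a self-generating polytope, in the sense of \cite{APS}, with $O(\delta^{-d})$ vertices.

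\emph{Step 1: Preparations.} Fix $y^0$ in the interior of $V$. Let $y=(1-t)v+ty^0$, where $t=\delta/(2\diam V)$. Then $|y-v|\le\delta/2$, and $V$ contains the closed ball of radius $c_0\delta$ about $y$ for a constant $c_0>0$.

For each $i$, fix a profile $\alpha^i$, enforced by a score $w^i$, at which node $i$ best responds and $u_i(\alpha^i)<v_i$. We may take $w^i_i=0$. Also fix a lottery over at most $N+1$ pure profiles that maximize $u_i$, and call its mean payoff $\bar u^i$. If $v_i=\max_au_i(a)$, choose this lottery so that $\bar u^i=v$.

There is a constant $\theta\in(0,1)$ such that, for all small $\delta$, all unit vectors $\lambda$, and all $z$,
\begin{align}
\lambda\cdot\big(u(\alpha^i)-y-w^i(z)\big)&>0&&\text{if }|\lambda+\mathbf e_i|\le2\theta,\label{eq:low}\\
\lambda\cdot(\bar u^i-y)&\ge c\delta&&\text{if }|\lambda-\mathbf e_i|\le2\theta.\label{eq:high}
\end{align}
Inequality \eqref{eq:low} follows by continuity from $u_i(\alpha^i)<v_i$. Inequality \eqref{eq:high} follows in the same way if $\bar u^i_i>v_i$. Otherwise, $\bar u^i-y=t(v-y^0)$ and $v_i>y^0_i$, which again gives it.

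\emph{Step 2: Cells of directions.} Fix a polytope $P_0$, independent of $\delta$, with two properties. First, the normals at each vertex form a set of diameter at most $\theta$. Second, for each vertex there are signs $\sigma_i\in\{-1,1\}$ and a labeling of the nodes such that all its normals satisfy
\begin{equation}\label{eq:chamber}
\sigma_1\lambda_1\ge\sigma_2\lambda_2\ge\dots\ge\sigma_N\lambda_N\ge0 .
\end{equation}
The convex hull of a fine net of the unit sphere has the first property. The convex hull of all signed permutations of $(1,\dots,N)$ has the second. Their Minkowski sum has both.

Fix a vertex $p$ of $P_0$ and use its labeling. Split the nodes $k+1,\dots,N$ into $d-1$ groups of size at most $k$. Let $T_p$ be the subspace of vectors $x\in\R^N$ that are constant on each of these groups and satisfy $\sigma_2x_2=\dots=\sigma_kx_k$. It has dimension $d+1$ and contains $\mathbf e_1$. Let $X_p$ be an $\eta$-net of its unit sphere with $O(\eta^{-d})$ points, where $\eta$ is chosen below.

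For $x\in X_p$, let $\Lambda(p,x)$ be the set of normals $\lambda$ of $P_0$ at $p$ for which $x$ maximizes $\lambda\cdot x'$ over $x'\in X_p$. The projection of such a $\lambda$ onto $T_p$ is nonzero, because $\lambda_1\ne0$. After normalization, this projection lies within $\eta$ of $x$. Consequently, for $\lambda,\hat\lambda\in\Lambda(p,x)$,
\begin{equation}\label{eq:flat}
|\lambda\cdot\omega|\le2\eta|\omega|\quad\text{if }\omega\in T_p\text{ and }\hat\lambda\cdot\omega=0 .
\end{equation}

\emph{Step 3: Enforcement on a cell.} For each nonempty $\Lambda(p,x)$, we find a lottery over at most $N+1$ profiles $\alpha$, with mean payoff $\bar u$ and enforcing scores $w^\alpha$, such that
\begin{equation}\label{eq:inward}
\lambda\cdot\big(\bar u-y-w^\alpha(z)\big)>0
\end{equation}
for all $\lambda\in\Lambda(p,x)$, all $\alpha$ in the lottery, and all $z$.

Pick $\hat\lambda\in\Lambda(p,x)$. If $|\hat\lambda+\mathbf e_1|\le\theta$, use $(\alpha^1,w^1)$ and \eqref{eq:low}. Two cases remain.
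\begin{itemize}
\item[(a)] If $|\hat\lambda-\mathbf e_1|\le\theta$, use the lottery with mean $\bar u^1$. Node 1 best responds at each of its profiles.
\item[(b)] If $\hat\lambda$ is farther than $\theta$ from both $\pm\mathbf e_1$, use a lottery over pure profiles with mean $y+c_0\delta\hat\lambda$. In this case $|\hat\lambda_2|\ge c$ by \eqref{eq:chamber}.
\end{itemize}
In both cases, $\lambda\cdot(\bar u-y)\ge c\delta$ on $\Lambda(p,x)$. This follows from \eqref{eq:high} in case (a), and from $\lambda\cdot\hat\lambda\ge1/2$ in case (b).

Fix a pure profile $a$ in the lottery. By \eqref{eq:solve}, give each of the $d-1$ groups a common bounded score that makes its members indifferent. Put
\[
F=\sum_{i>k}\hat\lambda_iw_i,\qquad \zeta=\sum_{i=2}^k|\hat\lambda_i| .
\]
By \eqref{eq:chamber}, $|F|\le C\zeta$ and $|\hat\lambda_1|\ge N^{-1/2}$. For a function $g$ with $E_ag=0$, set
\[
w_i=\sigma_ig\quad(2\le i\le k),\qquad w_1=-(\zeta g+F)/\hat\lambda_1 .
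\]
Then $w(z)\in T_p$ and $\hat\lambda\cdot w(z)=0$ for all $z$.

We choose $g$ by applying \eqref{eq:solve} to the group $\{1,\dots,k\}$. For nodes $2,\dots,k$, we prescribe the values that make them indifferent. For a deviation $a'=(a_1',a_{-1})$ of node 1, let $\tau(a')=0$ in case (a) and $\tau(a')=u_1(a)-u_1(a')$ in case (b). We prescribe
\[
E_{a'}g=-\big(\hat\lambda_1\tau(a')+E_{a'}F\big)/\zeta ,
\]
which gives $E_{a'}w_1=\tau(a')$. If $\zeta=0$, we are in case (a) and $w_1=0$, and we prescribe $E_{a'}g=0$ instead.

The resulting score enforces $a$. All prescribed values are bounded, because $|F|\le C\zeta$ and either $\tau=0$ or $\zeta\ge c$. Thus $|w(z)|\le C$, uniformly in $\delta$, $\eta$, and the cell. By \eqref{eq:flat}, inequality \eqref{eq:inward} holds when $\eta$ is a small enough constant multiple of $\delta$.

\emph{Step 4: Joining the cells.} For $\epsilon>0$, let $Q_\epsilon$ be the convex hull of the $O(\delta^{-d})$ points $p+\epsilon x$, where $p$ is a vertex of $P_0$ and $x\in X_p$. We claim that the following holds for small $\epsilon$. Whenever $\lambda$ is a normal of $Q_\epsilon$ at $p+\epsilon x$, the cell $\Lambda(p,x)$ is nonempty and its lottery satisfies \eqref{eq:inward} at $\lambda$.

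Otherwise, there are a fixed pair $(p,x)$ and counterexamples $\lambda^n\to\lambda$ with $\epsilon_n\to0$. Each $\lambda^n$ is maximized over $X_p$ at $x$, and the limit $\lambda$ is a normal of $P_0$ at $p$. So $\lambda\in\Lambda(p,x)$. The strict inequalities \eqref{eq:inward} then hold at $\lambda$, and hence at $\lambda^n$ for large $n$. This is a contradiction.

Fix such an $\epsilon$, and let $Q=y+\epsilon'Q_\epsilon$. Each vertex $Y$ of $Q$ inherits a lottery with mean $\bar u_Y$ and scores $w^{Y,\alpha}$. Its set of normals is compact and does not depend on $\epsilon'>0$. We can therefore choose $\epsilon'$ so small that $Q$ lies within $\delta/2$ of $y$ and
\[
\lambda\cdot\big(Y-\bar u_Y+w^{Y,\alpha}(z)\big)<0
\]
for all $Y$, $\alpha$, $z$, and all normals $\lambda$ at $Y$. The vector in parentheses then lies in the tangent cone of $Q$ at $Y$. There are finitely many such vectors, so for all $\beta$ close enough to $1$,
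\[
Y'(Y,\alpha,z):=Y+\frac{1-\beta}{\beta}\big(Y-\bar u_Y+w^{Y,\alpha}(z)\big)\in Q .
\]

\emph{Step 5: The protocol.} The states are the pairs $(Y,\alpha)$, where $Y$ is a vertex of $Q$ and $\alpha$ is in its lottery. There are $O(\delta^{-d})$ of them. In state $(Y,\alpha)$, the nodes play $\alpha$. After signal $z$, a new vertex is drawn with mean $Y'(Y,\alpha,z)$, and a new profile is drawn from the lottery of that vertex.

The vectors $Y+(1-\beta)(u(\alpha)-\bar u_Y)$ average to $Y$ over the lottery and solve the discounted payoff equations. They are therefore the payoffs from the states, and the expected continuation payoff after $z$ is $Y'(Y,\alpha,z)$. Since $w^{Y,\alpha}$ enforces $\alpha$, no one-shot deviation is profitable. By the one-shot deviation principle \cite{MS}, the protocol is a PPE. Started from the lottery of any vertex $Y$, it has payoff $Y$, which is within $\delta$ of $v$.

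\section{Proof of Theorem \ref{thm:tight}}

Put $m=N^2$ and $e=\lceil N/k\rceil-1$, so that $N-ke\ge1$. Let $|Z|=km+1$, and let $\mathcal H$ be the $km$-dimensional space of functions on $Z$ that sum to zero.

\emph{Step 1: Subspaces in general position.} For each node $i$, draw independent standard Gaussian vectors $b_{i1},\dots,b_{i,m-1},g_i\in\mathcal H$, and put $b_{im}=-\sum_{n<m}b_{in}$. Almost surely, the $km$ vectors drawn for any $k$ nodes form a basis. Let $L_i\subset\mathcal H$ be the orthogonal complement of $b_{i1},\dots,b_{im}$. The $L_i$ are independent uniform subspaces of dimension $\ell=km-m+1$.

We claim that, almost surely, no $e$-dimensional subspace meets every $L_i$ in a nonzero vector. This is trivial if $e=0$, so let $e\ge1$. The $\ell$-dimensional subspaces of $\mathcal H$ form a manifold of dimension $\ell(m-1)$. Those containing some line of a given $e$-dimensional subspace form a set of dimension at most $(e-1)+(\ell-1)(m-1)$. This set has codimension at least $m-e$. The $e$-dimensional subspaces form a manifold of dimension $e(km-e)$. Hence the exceptional $N$-tuples form a semialgebraic set of codimension at least
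\[
N(m-e)-e(km-e)=m(N-ke)-e(N-e)>0 .
\]
This set has probability zero. Fix vectors for which both almost sure statements hold.

\emph{Step 2: The game.} Let $A_i=\{0,1,\dots,m\}$ and
\[
u_i(a)=\mathbf 1\{a_i\ne0\}-2\sum_{j\ne i}\mathbf 1\{a_j\ne0\}.
\]
This is a prisoners' dilemma with $m$ ways to defect. For $\eta>0$, define
\[
q(\cdot|a)=\frac1{|Z|}+\eta'\sum_{i:\,a_i\ne0}(b_{ia_i}+\eta g_i),
\]
where $\eta'>0$ is small enough to give full support. The $m$ vectors $b_{in}+\eta g_i$ span the same space as $b_{i1},\dots,b_{i,m-1},g_i$. Thus the game has $k$-wise full rank.

The profile $a^*=(0,\dots,0)$ uniquely maximizes the sum of payoffs, and $v=u(a^*)=0$. Every deviation from $a^*$ is strictly profitable. Action $0$ is strictly dominated, so every stage equilibrium gives each node $3-2N<0$. The payoff vectors of the single defections form a matrix with eigenvalues $3$ and $3-2N$. Hence $V$ has nonempty interior.

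\emph{Step 3: The rank condition.} The cones of Proposition~\ref{prop:rank} are
\[
\Gamma_i=\{f\in\mathcal H:\ (b_{in}+\eta g_i)\cdot f\le0\text{ for all }n\}.
\]
Suppose that, along a sequence $\eta\to0$, there are unit vectors $f_i\in\Gamma_i$ spanning at most $e$ dimensions. Along a subsequence, they converge to unit vectors that span at most $e$ dimensions and satisfy $b_{in}\cdot f_i\le0$ for all $n$. Since $\sum_nb_{in}=0$, these inequalities are equalities, so $f_i\in L_i$. This contradicts Step 1. For small $\eta$, the hypothesis of Proposition~\ref{prop:rank} therefore holds with $d=e+1=\lceil N/k\rceil$. Fix such an $\eta$.

\emph{Step 4: Perturbations.} The rank hypothesis also holds in all nearby games. Otherwise, unit vectors violating it in a sequence of games converging to $(u,q)$ would have limits violating it in $(u,q)$. The other properties used above are full support, linear independence, the unique maximizer, strict dominance, and a strict payoff gap. All of them survive small perturbations, with $v=u(a^*)$ taken in the perturbed game.

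In every game of this neighborhood, Proposition~\ref{prop:rank} gives $S(\delta)\ge c\,\delta^{-\lceil N/k\rceil}$. Corollary~\ref{cor:rank} and the extreme-point case of Theorem~\ref{thm:main} give the matching upper bound.

\end{document}
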